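\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Reg}{\mathcal{R}}

\title{Infinite differentiability of the conditional-value-at-risk\\ for elliptic PDEs with random coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Methods that minimise the Conditional-Value-at-Risk (CVaR) of the output of a random differential model, or that estimate its distribution, often rely on unverified hypotheses about the density of that output.
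We prove such regularity for the standard model of the field: a diffusion equation in dimension at least two, whose coefficient is built from a complete system of modes with independent bounded amplitudes.
For every non-zero source, any finite family of linearly independent linear functionals of the solution has a $C^\infty$ joint density.
The same holds for a large class of nonlinear functionals away from their critical values, and the density is also $C^\infty$ in the design.
No monotonicity or sign condition is needed.
In particular, the value-at-risk and the unsmoothed CVaR of linear and tracking-type outputs are $C^\infty$ functions of the significance and of the design, wherever the source does not vanish.
The main step is to show that the Hessian of the output with respect to the random parameters has infinite rank.
As an application, we show that Newton's method applies directly to CVaR minimisation.
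Combined with the Multi-Level Monte Carlo (MLMC) method and started near the minimiser, it reaches accuracy $\epsilon$ in $O(\log\log(1/\epsilon))$ steps, with a cost exponent arbitrarily close to that of a single expectation.
\end{abstract}

\noindent{\small\textbf{Keywords ---} CVaR, VaR, Smooth Densities, Unique Continuation, Optimisation Under Uncertainty, Newton's Method, Multilevel Monte Carlo Methods.}

\section{Introduction}\label{sec:intro}

A design computed for nominal data can perform badly when the data are uncertain.
Risk-averse optimisation therefore treats the output Quantity of Interest (QoI) $Q(z)$ of a Partial Differential Equation (PDE) as a random variable, and chooses the design $z$ to minimise a statistic of its upper tail.
A common choice is the CVaR of significance $\tau\in(0,1)$, which by \cite{RU} equals
\begin{equation}\label{eq:cvar}
c_\tau(z)=\min_{\theta\in\R}\Big\{\theta+\frac{\E[(Q(z)-\theta)^+]}{1-\tau}\Big\}.
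\end{equation}
The minimum is attained at the $\tau$-quantile $q_\tau(z)$, called the Value-at-Risk (VaR).
Ganesh and Nobile \cite{GN} study the penalised problem
\begin{equation}\label{eq:problem}
\min_{\theta,z}\Big\{\J(\theta,z):=\theta+\frac{\E[(Q(z)-\theta)^+]}{1-\tau}+\kappa\|z-z_{ref}\|^2\Big\}.
\end{equation}

The integrand in Eq.~\eqref{eq:problem} has a kink.
Much of the literature deals with it by smoothing \cite{KS,Asness}, by algorithms for non-smooth problems \cite{RALES}, or by choosing a smooth risk-measure instead \cite{BGSV}.
The approach of \cite{GN} relies on the expectation to remove the kink.
Extending \cite{HL}, that work shows that $\J$ has one derivative if $Q(z)$ has no atoms.
Following \cite{KN,AGKN}, it computes this derivative by differentiating in $\theta$ the MLMC estimates of the parametric expectations $\E[(Q-\theta)^+]$ and $\E[(Q-\theta)^+Q_z]$.
Its error estimates use four derivatives of these functions, and its convergence theorem assumes that $\J$ is strongly convex with a Lipschitz gradient.
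The authors note in \cite[Remark~2]{GN} that the latter hypotheses are hard to check, because they call for upper and lower bounds on the density of $Q(z)$.
They close by asking whether higher-order methods apply directly to problem~\eqref{eq:problem}, and whether they can be combined with parametric expectations.
Hypotheses on the density also underlie MLMC methods for distribution functions and failure probabilities \cite{GNR,EHM}.

All of these points lead to one question: does a random PDE produce outputs with smooth laws?
Smooth dependence of the solution on the random parameters does not settle it.
Critical points of the parameter-to-output map can create singularities in the density, and so can the boundary of the parameter domain.

The closest result known to us is that of Gilbert, Kuo and Srikumar \cite{GKS}.
They treat a linear QoI of a lognormal diffusion problem with a Gaussian random source.
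One mode of the source is assumed positive, which makes the QoI strictly monotone in one parameter, and that parameter is integrated out.
They point out that monotonicity would have to be checked case by case for a deterministic source, and that their method does not extend to uniformly distributed parameters.
For evolution equations with additive Gaussian noise, Malliavin calculus gives smooth densities of finite-dimensional projections \cite{MP,BM}.
Herry, Malicet and Poly \cite{HMP} give a criterion for the regularity of a law in terms of the spectrum of a Hessian-type matrix, and apply it to quadratic forms in independent variables.
We also use the principle that a Hessian of large rank regularises the law, which goes back to the method of stationary phase \cite[Chapter~VIII]{Stein}.

This work answers the question for the diffusion equation whose coefficient is a series with bounded random amplitudes \cite{CD}, when the modes of the series form a complete system.
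The source is deterministic and arbitrary.
Our contributions are the following.
\begin{enumerate}[label=(\roman*)]
\item The density of the output is $C^\infty$, jointly in its argument and in the design, away from vanishing sources and from critical values of the output functional (Theorem~\ref{thm:density}). Neither exception can be removed.
\item The density is positive at the quantiles. Hence the VaR and the unsmoothed CVaR are $C^\infty$, for finite- and infinite-dimensional designs (Theorem~\ref{thm:cvar}).
\item Both results come from a deterministic property of the PDE. If the state and the adjoint state are non-zero, then the Hessian of the output in the random parameters has infinite rank (Theorem~\ref{thm:rank}). This remains true at points where the whole gradient vanishes.
\item For this model, the closing questions of \cite{GN} have positive answers (Theorem~\ref{thm:newton}).
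\end{enumerate}

Section~\ref{sec:form} states the model and the regularity results.
Section~\ref{sec:rank} proves the rank theorem.
Section~\ref{sec:newton} analyses the Newton algorithm and its MLMC estimators.
Section~\ref{sec:examples} treats a pollutant transport problem and discusses the hypotheses.
The probabilistic part of the main proof is in Appendix~\ref{app:criterion}.

\section{Problem formulation}\label{sec:form}

Let $D\subset\R^n$, $n\ge2$, be a bounded connected Lipschitz domain, and let $\Gamma_d\subset\partial D$ be non-empty and relatively open.
Set $V=\{v\in H^1(D):v=0\text{ on }\Gamma_d\}$.
The design $z$ ranges over an open subset $Z$ of a Banach space, for example $\R^d$ or $L^2(D)$.
The random parameter $y=(y_j)_{j\ge1}$ ranges over $U=[-1,1]^{\N}$, which is compact in the product topology.
The state $u=u(z,y)\in V$ solves
\begin{equation}\label{eq:pde}
\int_D a\,\nabla u\cdot\nabla v=\langle f(z),v\rangle\quad\text{for all }v\in V,
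\qquad a=\Lambda\Big(\xi_0(z)+\sum_{j\ge1}y_j\psi_j\Big),
\end{equation}
and the QoI is $Q(z,y)=G(u(z,y))\in\R^m$.
Derivatives are meant in the Fr\'echet sense.
We write $\partial_j$ for $\partial/\partial y_j$, and a subscript $z$ for a derivative in the design.

\begin{assumption}\label{ass:model}
The data satisfy the following.
\begin{enumerate}[label=(\roman*)]
\item The $y_j$ are independent. Each has a density $\rho_j$ that has bounded variation on $\R$ and vanishes outside $[-1,1]$.
\item $\sum_j\|\psi_j\|_{W^{1,\infty}(D)}<\infty$, and the modes are complete: if $g\in L^1(D)$ and $\int_Dg\psi_j=0$ for all $j$, then $g=0$.
\item $\Lambda$ is $C^\infty$ on an open interval $I$, on which $\Lambda>0$ and $\Lambda'$ has no zero. The maps $\xi_0:Z\to W^{1,\infty}(D)$ and $f:Z\to V^*$ are $C^\infty$. For all $(z,y)$, the function $\xi_0(z)+\sum_jy_j\psi_j$ maps $\overline D$ into $I$.
\item $G:V\to\R^m$ is $C^\infty$, and the second derivative of each component is, at each point, a compact operator from $V$ to $V^*$.
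\end{enumerate}
\end{assumption}

Uniform and truncated Gaussian variables satisfy (i).
A trigonometric basis of a box containing $D$, multiplied by non-zero amplitudes that decay fast enough, satisfies (ii).
The usual choices in (iii) are $\Lambda(s)=s$ and $\Lambda(s)=e^s$.
We call $G$ a \emph{standard output} if it is a non-zero bounded linear functional, or if
\begin{equation}\label{eq:tracking}
G(v)=\tfrac12\|\mathcal Cv-u_d\|^2
\end{equation}
for a non-zero compact operator $\mathcal C$ from $V$ to a Hilbert space.
This includes tracking in $L^2$ on any subdomain.
Standard outputs satisfy (iv).

Let $X=C(\overline D)$ and $\xi(y)=\sum_jy_j\psi_j$, which is a continuous map from $U$ to $X$.
The QoI is a $C^\infty$ function of $(z,\xi)$ on the open set
\[
\mathcal O=\{(z,\xi)\in Z\times X:(\xi_0(z)+\xi)(\overline D)\subset I\},
\]
evaluated at $(z,\xi(y))$.
A \emph{weight} is any $C^\infty$ map $W$ from $\mathcal O$ to a Banach space, evaluated in the same way.
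Examples are $1$, $Q_z$, $Q_{zz}$ and $Q_z\otimes Q_z$.
We define the set of \emph{regular pairs} by
\begin{equation}\label{eq:regular}
\begin{aligned}
\Reg=\big\{(\theta,z)\in\R^m\times Z:\ &f(z)\ne0,\text{ and }G'(u(z,y)):V\to\R^m\text{ is onto}\\
&\text{for all }y\in U\text{ with }Q(z,y)=\theta\big\}.
\end{aligned}
\end{equation}
It is open, because $U$ and the unit sphere of $\R^m$ are compact.
The condition in Eq.~\eqref{eq:regular} concerns the derivative of the given functional $G$, and not that of the map $y\mapsto Q$.
In particular, $(\theta,z)\in\Reg$ whenever $f(z)\ne0$ and $\theta$ is not a critical value of $G$.

\begin{theorem}\label{thm:density}
Let Assumption~\ref{ass:model} hold.
For every weight $W$, there is a $C^\infty$ function $p_W$ on $\Reg$ such that
\begin{equation}\label{eq:density}
\E\big[W(z,y)\,\varphi(Q(z,y))\big]=\int\varphi(\theta)\,p_W(\theta;z)\,d\theta
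\end{equation}
for all $z\in Z$ and all bounded Borel functions $\varphi$ with compact support in $\{\theta:(\theta,z)\in\Reg\}$.
In particular, if $f(z)\ne0$ and $\ell_1,\dots,\ell_m\in V^*$ are linearly independent, then $(\ell_1(u),\dots,\ell_m(u))$ has a $C^\infty$ density on $\R^m$.
\end{theorem}
\begin{proof}
The proof is given in Section~\ref{sec:rank} and Appendix~\ref{app:criterion}.
\end{proof}

For the rest of this section, let $m=1$.
We write $p=p_1$ for the density, $F(\theta;z)=\Prob(Q(z,y)\le\theta)$ for the distribution function, and
\[
\Phi_W(\theta;z)=\E\big[W\,(Q-\theta)^+\big]
\]
for the parametric expectation with weight $W$.
A prime on $\Phi_W$ denotes a derivative in $\theta$.
The weights used in \cite{GN} are $1$ and $Q_z$.

\begin{corollary}\label{cor:param}
Under Assumption~\ref{ass:model}, $F$ and every $\Phi_W$ are $C^\infty$ on $\Reg$, and there
\begin{equation}\label{eq:rules}
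\Phi_W'=-\E[W\one_{Q>\theta}],\qquad \Phi_W''=p_W,\qquad D_z\Phi_W=\Phi_{W_z}-\Phi'_{W\otimes Q_z}.
\end{equation}
\end{corollary}
\begin{proof}
Fix $(\theta_0,z_0)\in\Reg$.
Choose $\zeta\in C_c^\infty(\R)$ equal to $1$ near $\theta_0$, such that $\operatorname{supp}\zeta\times\{z\}\subset\Reg$ for $z$ near $z_0$.
Near $(\theta_0,z_0)$,
\[
\Phi_W(\theta;z)=\E\big[W(1-\zeta(Q))\one_{Q>\theta_0}(Q-\theta)\big]+\int_\theta^\infty(s-\theta)\zeta(s)p_W(s;z)\,ds.
\]
The first term is affine in $\theta$, and it is $C^\infty$ because $(1-\zeta(s))\one_{s>\theta_0}$ is a smooth function of $s$.
The second term is $C^\infty$ by Theorem~\ref{thm:density}, and its second derivative in $\theta$ is $p_W$.
Since $\Prob(Q=\theta)=0$, the other two identities follow by taking directional derivatives under the expectation.
Finally, $F=1+\Phi_1'$.
\end{proof}

To pass to quantiles, we need a lower bound on the density.
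The next assumption gives one.
It holds, for example, if the $\rho_j$ have a common positive lower bound on $[-1,1]$.

\begin{assumption}\label{ass:lower}
There is a constant $K$ such that the distribution functions $P_j$ of the $y_j$ satisfy $P_j(1-P_j)\le K\rho_j$ almost everywhere.
\end{assumption}

\begin{theorem}\label{thm:cvar}
Let Assumptions~\ref{ass:model} and~\ref{ass:lower} hold with $m=1$.
\begin{enumerate}[label=(\roman*)]
\item On $\Reg$, we have $F(1-F)\le KL_Q(z)\,p$, where $L_Q(z)=\sum_j\max_{y\in U}|\partial_jQ(z,y)|<\infty$.
\item If $\tau_0\in(0,1)$ and $(q_{\tau_0}(z_0),z_0)\in\Reg$, then $q_\tau(z)$ and $c_\tau(z)$ are $C^\infty$ functions of $(\tau,z)$ near $(\tau_0,z_0)$. With all densities evaluated at $(q_\tau(z);z)$,
\begin{equation}\label{eq:cvarhess}
(1-\tau)D_z^2c_\tau=\E\big[Q_{zz}\one_{Q>q_\tau}\big]+p_{Q_z\otimes Q_z}-\frac{p_{Q_z}\otimes p_{Q_z}}{p}.
\end{equation}
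\item If $G$ is a standard output, then $(q_\tau(z),z)\in\Reg$ whenever $\tau\in(0,1)$ and $f(z)\neq0$. Hence the VaR and the CVaR are $C^\infty$ on $(0,1)\times\{z\in Z:f(z)\ne0\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) We use an elementary form of the tensorisation of isoperimetric inequalities; see \cite{BH} for sharper forms.
The sum $L_Q(z)$ is finite because $|\partial_jQ|\le\|D_\xi Q\|\,\|\psi_j\|_X$.
Let $\eta$ be smooth and non-decreasing, and set $g(y)=\eta(Q(z,y))$.
Let $y'$ be an independent copy of $y$, and let $y^{(j)}$ be $y$ with $y_j$ replaced by $y'_j$.
A point $s$ lies between $y_j$ and $y_j'$ with probability $2P_j(s)(1-P_j(s))\le2K\rho_j(s)$.
Hence $\E|g(y)-g(y^{(j)})|\le2K\,\E|\partial_jg|$.
Replacing the coordinates one at a time, and using the continuity of $g$ on $U$, we obtain
\[
\E|g(y)-g(y')|\le2K\sum_j\E|\partial_jg|\le2KL_Q(z)\,\E[\eta'(Q)].
\]
Now let $\eta'$ be a probability density whose support shrinks to $\theta$.
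The left-hand side tends to $2F(1-F)$, and $\E[\eta'(Q)]$ tends to $p(\theta;z)$.

(ii) At $(q_{\tau_0}(z_0),z_0)$ the function $F$ is continuous, so $F=\tau_0$ there, and $p>0$ by (i).
The implicit function theorem gives a $C^\infty$ solution $\theta$ of $F(\theta;z)=\tau$.
This solution is the quantile, because $F(\cdot;z)$ is monotone and has a positive derivative at it.
Therefore $c_\tau=q_\tau+\Phi_1(q_\tau;z)/(1-\tau)$ is $C^\infty$.
By Eq.~\eqref{eq:rules}, we have $D_zF=-p_{Q_z}$, so that $D_zq_\tau=p_{Q_z}/p$.
Since $\Phi_1'(q_\tau;z)=-(1-\tau)$, we also have $(1-\tau)D_zc_\tau=-\Phi'_{Q_z}(q_\tau;z)$.
One more differentiation gives Eq.~\eqref{eq:cvarhess}.

(iii) A non-zero linear functional has no critical values.
The functional~\eqref{eq:tracking} is convex, so its only possible critical value is $\min G$, if this is attained.
Choose $v_1$ with $\mathcal Cv_1\ne0$, and set $\ell(v)=(\mathcal Cv,\mathcal Cv_1)$.
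If $Q=\min G$, then $G'(u)=0$ and hence $\ell(u)=(u_d,\mathcal Cv_1)$.
This event has probability zero, by Theorem~\ref{thm:density} applied to $\ell$.
Thus $q_\tau(z)>\min G$ for every $\tau>0$.
\end{proof}

\paragraph{Remark 1.}
Formulae of the type~\eqref{eq:cvarhess} are known in portfolio theory, where the regularity of the density is assumed \cite{GLS,BLS}.
The new point is that Eq.~\eqref{eq:pde} supplies this regularity, to all orders.

\section{Rank of the parametric Hessian}\label{sec:rank}

We say that an infinite matrix has \emph{infinite rank} if its rows span an infinite-dimensional space.
Equivalently, the ranks of its finite submatrices are unbounded.
Theorem~\ref{thm:density} follows from two statements.
The first does not involve the PDE.

\begin{proposition}\label{prop:criterion}
Let Assumption~\ref{ass:model}(i) hold, let $\sum_j\|\psi_j\|_X<\infty$, and let $Q:\mathcal O\to\R^m$ be any $C^\infty$ map.
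Let $\Reg\subset\R^m\times Z$ be open.
Suppose that the matrix $(\partial_i\partial_j\,\sigma\cdot Q(z,y))_{i,j\ge1}$ has infinite rank for every unit vector $\sigma\in\R^m$ and every $(z,y)\in Z\times U$ with $(Q(z,y),z)\in\Reg$.
Then, for every weight $W$, Eq.~\eqref{eq:density} holds with a function $p_W$ that is $C^\infty$ on $\Reg$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:criterion}.
\end{proof}

\begin{theorem}\label{thm:rank}
Let Assumption~\ref{ass:model}(ii)--(iv) hold with $m=1$.
Let $(z,y)\in Z\times U$ satisfy $f(z)\ne0$ and $G'(u(z,y))\ne0$.
Then $(\partial_i\partial_jQ(z,y))_{i,j\ge1}$ has infinite rank.
\end{theorem}

Applied to $\sigma\cdot G$, Theorem~\ref{thm:rank} verifies the hypothesis of Proposition~\ref{prop:criterion} on the set~\eqref{eq:regular}.
This proves Theorem~\ref{thm:density}.

The proof of Theorem~\ref{thm:rank} uses two mechanisms.
Where the gradients of the state and of the adjoint state are both non-zero, rapidly oscillating perturbations of the coefficient have a non-vanishing second-order effect.
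If the two gradients live on disjoint sets, this local effect is absent.
We then show that perturbations on one set are felt on the other in infinitely many independent ways.

\subsection{Preliminaries}

Fix $(z,y)$, so that $a$ is a positive Lipschitz function on $\overline D$.
We give $V$ the inner product $(v,\phi)_a=\int_Da\nabla v\cdot\nabla\phi$.
The adjoint state $\lambda\in V$ and, for $b\in L^\infty(D)$, the self-adjoint operator $T_b$ on $V$ are defined by
\[
(\lambda,\phi)_a=G'(u)\phi,\qquad (T_bv,\phi)_a=\int_Db\,\nabla v\cdot\nabla\phi\qquad\text{for all }\phi\in V.
\]
For small $b$, the state for the coefficient $a+b$ is $(\mathrm{Id}+T_b)^{-1}u=u-T_bu+T_b^2u-\cdots$.
Moreover, $\partial_ja=b_j$ and $\partial_i\partial_ja=\nu b_ib_j$, where $b_j=\Lambda'\psi_j$ and $\nu=\Lambda''/(\Lambda')^2\in L^\infty(D)$.
Here $\Lambda'$ and $\Lambda''$ are evaluated at $\xi_0(z)+\xi(y)$.
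The chain rule gives $\partial_jQ=-\int_Db_j\nabla u\cdot\nabla\lambda$ and $\partial_i\partial_jQ=H[b_i,b_j]$, with the symmetric form
\begin{equation}\label{eq:H}
H[b,c]=G''(u)[T_bu,T_cu]+(T_bu,T_c\lambda)_a+(T_cu,T_b\lambda)_a-\int_D\nu\,bc\,\nabla u\cdot\nabla\lambda
\end{equation}
on $L^\infty(D)$.
For fixed $b$, each of the first three terms has the form $(T_cv,\phi)_a=\int_Dc\,\nabla v\cdot\nabla\phi$ with $v,\phi\in V$.
Hence there is a bounded linear map $\mathcal H:L^\infty(D)\to L^1(D)$ with $H[b,c]=\int_Dc\,\mathcal Hb$.

Let $\Pi$ be the orthogonal projection of $L^2(D,a\,dx)^n$ onto the closed subspace $\nabla V$.
Then $\nabla T_bv=\Pi((b/a)\nabla v)$.
The first lemma is the computation for laminates that is familiar from small-amplitude homogenisation \cite{Tartar}.

\begin{lemma}\label{lem:laminate}
Let $e\in\R^n$ be a unit vector and $\omega_k(x)=\cos(k\,e\cdot x)$.
For every $\mathbf F\in L^2(D)^n$,
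\[
\Pi(\omega_k\mathbf F)-\omega_k\,(e\cdot\mathbf F)\,e\to0\quad\text{in }L^2(D)^n\text{ as }k\to\infty.
\]
\end{lemma}
\begin{proof}
The operators involved are bounded uniformly in $k$, so the fields with this property form a closed subspace.
If $\mathbf F=se$ with $s\in C_c^\infty(D)$, then $\omega_k\mathbf F=\nabla(k^{-1}s\sin(k\,e\cdot x))+O(1/k)$, and the claim follows.

Next, let $\mathbf F=\mathbf N/a$ with $\mathbf N\in C_c^\infty(D)^n$ and $e\cdot\mathbf N=0$.
Write $\Pi(\omega_k\mathbf F)=\nabla\phi_k$ with $\phi_k\in V$.
Then
\[
(\phi_k,\phi_k)_a=\int_D\omega_k\mathbf N\cdot\nabla\phi_k=-\int_D\omega_k(\operatorname{div}\mathbf N)\,\phi_k\to0,
\]
because $(\phi_k)$ is precompact in $L^2(D)$ and $\omega_k\operatorname{div}\mathbf N$ tends weakly to zero.
Fields of these two kinds span a dense subspace of $L^2(D)^n$.
\end{proof}

We also need the strong unique continuation theorem \cite{GL}.
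It states that, for a uniformly positive Lipschitz coefficient $a$, a weak solution of $\nabla\cdot(a\nabla v)=0$ in a connected open set is identically zero if it vanishes to infinite order at one point.
The following consequence is well known.

\begin{lemma}\label{lem:ucp}
Let $v$ be a weak solution of $\nabla\cdot(a\nabla v)=0$ in a connected open set $D'\subset D$.
If $\nabla v=0$ on a subset of $D'$ of positive measure, then $v$ is constant in $D'$.
\end{lemma}
\begin{proof}
Let $x_0\in D'$ be a density point of $\{\nabla v=0\}$, and set $e(\varrho)=\int_{B(x_0,\varrho)}|\nabla v|^2$.
By interior regularity \cite[Chapter~8]{GT}, $v$ is $C^1$, and $\sup_{B(x_0,\varrho)}|\nabla v|^2\le C\varrho^{-n}e(2\varrho)$ for small $\varrho$.
Hence
\[
e(\varrho)\le C\varrho^{-n}\,\big|B(x_0,\varrho)\cap\{\nabla v\ne0\}\big|\;e(2\varrho)=o(1)\,e(2\varrho)\quad\text{as }\varrho\to0.
\]
Iteration gives $e(\varrho)=O(\varrho^N)$ for every $N$.
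Thus the solution $v-v(x_0)$ vanishes to infinite order at $x_0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rank}}

By hypothesis, $u$ and $\lambda$ are non-zero elements of $V$, so neither is constant.
Suppose that the matrix $(H[b_i,b_j])$ has finite rank.

\paragraph{Step 1: the map $\mathcal H$ has finite rank.}
Since $\Lambda'$ has no zero, Assumption~\ref{ass:model}(ii) shows that $g\mapsto(\int_Dg\,b_j)_{j\ge1}$ is injective on $L^1(D)$.
This map sends $\mathcal Hb_i$ to the $i$th row of the matrix.
Therefore $\mathcal E=\operatorname{span}\{\mathcal Hb_i:i\geq1\}$ has finite dimension $r$.

Let $c\in L^\infty(D)$ annihilate $\mathcal E$.
By symmetry, $\int_Db_i\,\mathcal Hc=0$ for all $i$, so $\mathcal Hc=0$.
By symmetry again, $\int_Dc\,\mathcal Hb=0$ for all $b\in L^\infty(D)$.
The Hahn--Banach theorem now shows that the range of $\mathcal H$ is $\mathcal E$.

Let $b^k\to0$ weakly-$*$ in $L^\infty(D)$.
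Then $\int_Dc\,\mathcal Hb^k=\int_Db^k\,\mathcal Hc\to0$ for every $c$.
As $\mathcal E$ is finite-dimensional, $\mathcal Hb^k\to0$ in norm.
The sequence $(b^k)$ is bounded, so
\begin{equation}\label{eq:null}
H[b^k,b^k]\to0.
\end{equation}

\paragraph{Step 2: the two gradients live on disjoint sets.}
Take $b^k=\chi a\,\omega_k$ with $\chi\in L^\infty(D)$.
This sequence tends weakly-$*$ to zero.
By Lemma~\ref{lem:laminate},
\[
\nabla T_{b^k}v-\chi\,\omega_k\,(e\cdot\nabla v)\,e\to0\quad\text{in }L^2(D)^n,\qquad v\in\{u,\lambda\}.
\]
In particular $T_{b^k}u$ tends weakly to zero in $V$, so the first term in Eq.~\eqref{eq:H} tends to zero by compactness of $G''(u)$.
Since $\omega_k^2\to\frac12$ weakly-$*$, Eq.~\eqref{eq:null} gives
\[
\int_D\chi^2a\,\big[\,2(e\cdot\nabla u)(e\cdot\nabla\lambda)-\nu a\,\nabla u\cdot\nabla\lambda\,\big]=0.
\]
As $\chi$ is arbitrary, the bracket vanishes almost everywhere.
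We apply this to a countable dense set of directions $e$.
For almost every $x$, the function $e\mapsto(e\cdot\nabla u(x))(e\cdot\nabla\lambda(x))$ is then constant on the unit sphere.
Since $n\ge2$, we can take $e\perp\nabla u(x)$, so the constant is zero.
A product of two non-zero linear forms is not identically zero.
Hence
\begin{equation}\label{eq:disjoint}
|\nabla u|\,|\nabla\lambda|=0\quad\text{almost everywhere in }D.
\end{equation}

\paragraph{Step 3: choice of a perturbation.}
The set $D_u=\{\nabla u\ne0\}$ has positive measure.
Choose $t$ such that $\{\lambda<t\}$ and $\{\lambda>t\}$ both have positive measure.
After replacing $(G,\lambda,t)$ by $(-G,-\lambda,-t)$ if necessary, the set
\[
S=D_u\cap\{\lambda\le t\}
\]
has positive measure.

Suppose that $b$ vanishes outside $S$ and that $c$ vanishes on $D_u$.
Then $T_cu=0$ and $bc=0$, and $T_b\lambda=0$ by Eq.~\eqref{eq:disjoint}.
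So Eq.~\eqref{eq:H} reduces to $H[b,c]=\int_Dc\,\nabla\lambda\cdot\nabla T_bu$.
As $\nabla\lambda=0$ on $D_u$, this says that
\begin{equation}\label{eq:cross}
\nabla\lambda\cdot\nabla T_bu=\one_{D\setminus D_u}\,\mathcal Hb\qquad\text{whenever }b\text{ vanishes outside }S.
\end{equation}

Let $\mathbf F=\one_S\nabla u$.
By the Lebesgue differentiation theorem, there are distinct points $x_0,\dots,x_r\in D$ and non-zero vectors $\mathbf f_0,\dots,\mathbf f_r$ such that the mean of $|\mathbf F-\mathbf f_i|^2$ over $B_i=B(x_i,\varrho)$ tends to zero as $\varrho\to0$.
Let $B_i'=B(x_i,2\varrho)$.
Let $h_i$ solve $\nabla\cdot(a\nabla h_i)=0$ in $B_i'$, with boundary values $\mathbf f_i\cdot x$.
Testing with $h_i-\mathbf f_i\cdot x\in H_0^1(B_i')$, whose gradient has mean zero, gives
\[
\int_{B_i'}a\,|\nabla h_i-\mathbf f_i|^2=-\int_{B_i'}(a-a(x_i))\,\mathbf f_i\cdot(\nabla h_i-\mathbf f_i).
\]
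Hence $\|\nabla h_i-\mathbf f_i\|_{L^2(B_i')}=O(\varrho^{1+n/2})$, and the mean of $\mathbf F\cdot\nabla h_i$ over $B_i$ tends to $|\mathbf f_i|^2$.
We fix $\varrho$ so small that the closures of the $B_i'$ are disjoint subsets of $D$, and
\begin{equation}\label{eq:balls}
\sum_{i=0}^r|B_i|<|\{\lambda>t\}|,\qquad\int_{B_i}\mathbf F\cdot\nabla h_i\ne0\quad\text{for }i=0,\dots,r.
\end{equation}

The right-hand side of Eq.~\eqref{eq:cross} ranges over a space of dimension at most $r$.
So there are numbers $\mu_0,\dots,\mu_r$, not all zero, such that $b=\sum_i\mu_i\one_{S\cap B_i}$ and $v=T_bu$ satisfy
\begin{equation}\label{eq:orth}
\nabla\lambda\cdot\nabla v=0\quad\text{almost everywhere in }D.
\end{equation}
By the definition of $T_b$,
\begin{equation}\label{eq:v}
\int_Da\,\nabla v\cdot\nabla\phi=\sum_{i=0}^r\mu_i\int_{B_i}\mathbf F\cdot\nabla\phi\qquad\text{for all }\phi\in V.
\end{equation}

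\paragraph{Step 4: $v$ is constant outside the balls.}
Let $\eta(s)=\min\{(s-t)^+,1\}$, and let $v_N$ be the truncation of $v$ to $[-N,N]$.
The product $\phi=\eta(\lambda)v_N$ belongs to $V$, and
\[
\nabla\phi=\eta(\lambda)\one_{|v|<N}\nabla v+v_N\one_{t<\lambda<t+1}\nabla\lambda.
\]
On $S$, both $\eta(\lambda)$ and $\nabla\lambda$ vanish almost everywhere.
So the right-hand side of Eq.~\eqref{eq:v} is zero for this $\phi$.
With Eq.~\eqref{eq:orth}, we obtain
\[
\int_Da\,\eta(\lambda)\,\one_{|v|<N}\,|\nabla v|^2=0.
\]
Letting $N\to\infty$ shows that $\nabla v=0$ almost everywhere on $\{\lambda>t\}$.

The set $D'=D\setminus\bigcup_i\overline{B_i}$ is connected, because $n\ge2$.
By Eq.~\eqref{eq:balls}, it meets $\{\lambda>t\}$ in a set of positive measure.
By Eq.~\eqref{eq:v}, we have $\nabla\cdot(a\nabla v)=0$ in $D'$.
Lemma~\ref{lem:ucp} shows that $v$ equals a constant $\bar v$ in $D'$.

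\paragraph{Step 5: contradiction.}
Choose $i$ with $\mu_i\ne0$, and $\zeta\in C_c^\infty(B_i')$ with $\zeta=1$ on $B_i$.
We test Eq.~\eqref{eq:v} with $\zeta h_i$.
Since $\nabla v=0$ on $B_i'\setminus\overline{B_i}$,
\[
\mu_i\int_{B_i}\mathbf F\cdot\nabla h_i=\int_{B_i'}a\,\nabla v\cdot\nabla(\zeta h_i)=\int_{B_i'}a\,\nabla(v-\bar v)\cdot\nabla h_i=0.
\]
The last equality holds because $v-\bar v$, restricted to $B_i'$, lies in $H_0^1(B_i')$, and $h_i$ solves the homogeneous equation.
This contradicts Eq.~\eqref{eq:balls}. \qed

\section{Newton algorithm and MLMC estimation}\label{sec:newton}

We return to problem~\eqref{eq:problem}, under Assumption~\ref{ass:model} with $m=1$ and $Z\subset\R^d$.
Write $w=(\theta,z)$.
By Corollary~\ref{cor:param}, $\J$ is $C^\infty$ on $\Reg$.
Repeated use of Eq.~\eqref{eq:rules} expresses all of its derivatives through $\theta$-derivatives of parametric expectations.
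In particular,
\begin{equation}\label{eq:Jhess}
\nabla^2\J=\frac1{1-\tau}
\begin{bmatrix}
\Phi_1''&-(\Phi_{Q_z}'')^T\\[2pt]
-\Phi_{Q_z}''&\Phi''_{Q_z\otimes Q_z}-\Phi'_{Q_{zz}}
\end{bmatrix}
+\begin{bmatrix}0&0\\0&2\kappa\,\mathrm{Id}\end{bmatrix}.
\end{equation}
We call a local minimiser $w^*$ of $\J$ \emph{non-degenerate} if $w^*\in\Reg$ and $\nabla^2\J(w^*)$ is positive definite.
For the usual source control problem, this only requires a non-zero source at the optimum.

\begin{proposition}\label{prop:convex}
Let Assumptions~\ref{ass:model} and~\ref{ass:lower} hold with $Z=\R^d$.
Let $\xi_0$ be independent of $z$, let $f$ be affine, let $G$ be a standard output, and let $\kappa>0$.
Let $z^*$ be the unique minimiser of $c_\tau(z)+\kappa\|z-z_{ref}\|^2$.
If $f(z^*)\ne0$, then $w^*=(q_\tau(z^*),z^*)$ is a non-degenerate minimiser of $\J$.
\end{proposition}
\begin{proof}
The QoI is convex in $z$.
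So the expression minimised in Eq.~\eqref{eq:cvar} is jointly convex, and $c_\tau$ is convex.
This gives existence and uniqueness of $z^*$, and $w^*$ minimises $\J$.
By Theorem~\ref{thm:cvar}, $w^*\in\Reg$ and $\J_{\theta\theta}(w^*)=p/(1-\tau)>0$.
By Eqs.~\eqref{eq:cvarhess} and~\eqref{eq:Jhess}, the Schur complement of this entry is $D_z^2c_\tau+2\kappa\,\mathrm{Id}$, which is positive definite.
\end{proof}

\paragraph{Remark 2.}
In this setting, the strong convexity and the Lipschitz gradient assumed in \cite{GN} therefore hold on a ball around $w^*$.
Strong convexity cannot hold on the whole space, since $\J_\theta$ takes values in $[-\tau/(1-\tau),1]$.

\subsection{MLMC estimator for the gradient and the Hessian}

Let $Q_l$, $l\ge0$, be approximations of $Q$, obtained for instance from finite elements and a truncation of the series in Eq.~\eqref{eq:pde}.
We assume error and cost rates, and nothing about the laws of the $Q_l$.

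\begin{assumption}\label{ass:levels}
There are $\alpha,\gamma,C>0$ such that the following hold for all $y\in U$ and all $z$ in a ball around $z^*$.
The map $Q_l$ is $C^2$ in $z$, and $\|D_z^k(Q_l-Q)\|\le C2^{-\alpha l}$ for $k=0,1,2$.
One sample of $Q_l$ and of its first two derivatives in $z$ costs at most $C2^{\gamma l}$.
\end{assumption}

With these rates, the MLMC method estimates $\E[Q]$ to accuracy $\epsilon$ at cost $\epsilon^{-\max\{2,\gamma/\alpha\}}$, up to logarithms \cite{Giles}.
To exploit infinite smoothness, we replace the cubic splines of \cite{GN} by a kernel of high order, in the spirit of \cite{GNR}.
Fix an integer $r\ge2$ and $\mathcal K\in C_c^\infty(-1,1)$ with $\int\mathcal K=1$ and $\int s^i\mathcal K(s)\,ds=0$ for $1\le i<r$.
Define
\[
\phi_\delta(x)=\int(x-\delta s)^+\mathcal K(s)\,ds,\qquad
J_l(w,y)=\theta+\frac{\phi_\delta(Q_l(z,y)-\theta)}{1-\tau}+\kappa\|z-z_{ref}\|^2.
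\]
Let $Y_l=(\nabla_wJ_l,\nabla_w^2J_l)$ and $Y_{-1}=0$.
With independent samples $y^{(i,l)}$, we estimate $(\nabla\J,\nabla^2\J)$ by
\begin{equation}\label{eq:mlmc}
(\hat g,\hat H)(w)=\sum_{l=0}^L\frac1{N_l}\sum_{i=1}^{N_l}(Y_l-Y_{l-1})(w,y^{(i,l)}).
\end{equation}
For a tolerance $\epsilon$, we choose
\begin{equation}\label{eq:hierarchy}
\delta=\epsilon^{1/r},\qquad\tilde\epsilon=\epsilon\delta^2,\qquad
L=\Big\lceil\frac{\log_2(1/\tilde\epsilon)}{\alpha}\Big\rceil,\qquad
N_l=\big\lceil\tilde\epsilon^{-2}\,2^{-2\alpha l}\,|\log\epsilon|^3\big\rceil.
\end{equation}

\begin{algorithm}[h]
\caption{MLMC--Newton algorithm}\label{alg:newton}
\begin{algorithmic}[1]
\STATE Input: initial point $w_0$, tolerance $\epsilon$ and kernel order $r$.
\STATE Choose $\delta$, $L$ and $N_l$ by Eq.~\eqref{eq:hierarchy}, and set $j_\epsilon=\lceil\log_2\log_2(1/\epsilon)\rceil$.
\FOR{$j=0,\dots,j_\epsilon-1$}
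\STATE Compute $(\hat g,\hat H)(w_j)$ by Eq.~\eqref{eq:mlmc}, with fresh samples.
\STATE Set $w_{j+1}=w_j-\hat H(w_j)^{-1}\hat g(w_j)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Convergence analysis}

\begin{theorem}\label{thm:newton}
Let $w^*=(\theta^*,z^*)$ be a non-degenerate local minimiser of $\J$, and let Assumptions~\ref{ass:model} and~\ref{ass:levels} hold.
There is $\varrho_0>0$ such that, for every $s>0$, there are $r$ and $C$ with the following property.
If $\epsilon$ is small enough and $\|w_0-w^*\|\le\varrho_0$, then with probability at least $1-\epsilon$, Algorithm~\ref{alg:newton} is well defined, its iterates satisfy
\[
\|w_{j+1}-w^*\|\le C\big(\|w_j-w^*\|^2+\epsilon\big),\qquad\|w_{j_\epsilon}-w^*\|\le C\epsilon,
\]
and its total cost is at most $C\epsilon^{-\max\{2,\gamma/\alpha\}-s}$.
\end{theorem}
\begin{proof}
Fix a closed ball $\mathcal B\subset\Reg$ around $w^*$ on which Assumption~\ref{ass:levels} applies and $\nabla^2\J$ is uniformly positive definite.
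Let $w\in\mathcal B$, and define $Y_\infty$ like $Y_l$, with $Q$ in place of $Q_l$.
We have
\[
\E[\phi_\delta(Q-\theta)]=\int\Phi_1(\theta+\delta x;z)\,\mathcal K(x)\,dx.
\]
By Corollary~\ref{cor:param}, the first two derivatives of $\Phi_1$ can be expanded in $\theta$ to order $r$.
The moment conditions on $\mathcal K$ then give $\E[Y_\infty]=(\nabla\J,\nabla^2\J)+O(\delta^r)$, uniformly on $\mathcal B$.

Since $|\phi_\delta^{(k)}|\le C\delta^{1-k}$ for $k=1,2,3$, Assumption~\ref{ass:levels} gives
\[
\|Y_l-Y_{l-1}\|+\|Y_l-Y_\infty\|\le C\delta^{-2}2^{-\alpha l},\qquad l\ge0.
\]
So the bias of the estimator~\eqref{eq:mlmc} is $O(\delta^r+\delta^{-2}2^{-\alpha L})=O(\epsilon)$.
The squared ranges of its independent summands add up to at most
\[
C\sum_{l=0}^L\frac{\delta^{-4}2^{-2\alpha l}}{N_l}\le\frac{C\epsilon^2}{|\log\epsilon|^2}.
\]
By Hoeffding's inequality, each entry differs from its mean by more than $\epsilon$ with probability at most $2\exp(-c|\log\epsilon|^2)$.
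We apply this conditionally on $w_j$ and take a union bound.
With probability at least $1-\epsilon$, the errors in $\hat g$ and $\hat H$ are then $O(\epsilon)$ at every step with $w_j\in\mathcal B$.

At such a step, $\hat H$ is invertible, with a bound on its inverse that depends only on $\J$.
Moreover,
\[
w_{j+1}-w^*=\hat H^{-1}\big[\nabla^2\J(w_j)(w_j-w^*)-\nabla\J(w_j)+O(\epsilon)\big].
\]
As $\J$ is $C^3$, the errors $e_j=\|w_j-w^*\|$ satisfy $e_{j+1}\le C_0e_j^2+C_1\epsilon$, where $C_0>0$ does not depend on $r$.
Let $\varrho_0$ be the smaller of $1/(4C_0)$ and the radius of $\mathcal B$, and let $2C_1\epsilon\le\varrho_0$.
The numbers $x_j=2C_0e_j$ satisfy $x_0\le\frac12$ and $x_{j+1}\le\max\{x_j^2,4C_0C_1\epsilon\}$.
By induction, $e_j\le\varrho_0$ and $x_j\le\max\{2^{-2^j},4C_0C_1\epsilon\}$.
This proves the error bounds.

The total cost is at most
\[
Cj_\epsilon\sum_{l=0}^LN_l2^{\gamma l}\le C|\log\epsilon|^5\,\tilde\epsilon^{-\max\{2,\gamma/\alpha\}}.
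\]
Since $\tilde\epsilon=\epsilon^{1+2/r}$, it suffices to take $r>2\max\{2,\gamma/\alpha\}/s$.
\end{proof}

\section{Examples}\label{sec:examples}

\subsection{Pollutant transport problem}

We consider a variant of the pollutant transport problem of \cite{GN}, in which the viscosity is the random field $a$ of Eq.~\eqref{eq:pde}:
\begin{equation}\label{eq:pollutant}
-\nabla\cdot(a\nabla u)+\mathbb V\cdot\nabla u=f(z),\qquad G(u)=\frac{\kappa_s}2\int_Du^2,\qquad\kappa_s>0.
\end{equation}
The equation is posed weakly in $V$.
The velocity $\mathbb V$ is deterministic, Lipschitz and divergence-free, and its outward normal component is non-negative on $\partial D\setminus\Gamma_d$.
The problem is therefore coercive.

\begin{proposition}
For problem~\eqref{eq:pollutant}, we have $\Reg=\R\times\{z:f(z)\ne0\}$.
Under Assumptions~\ref{ass:model} and~\ref{ass:lower}, the densities $p_W$ are $C^\infty$ on $\Reg$, and the VaR and the CVaR are $C^\infty$ on $(0,1)\times\{z:f(z)\ne0\}$.
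Proposition~\ref{prop:convex} and Theorem~\ref{thm:newton} remain valid.
\end{proposition}
\begin{proof}
If $f(z)\ne0$, then $u\ne0$ and $G'(u)\ne0$, which identifies $\Reg$.
Only Theorem~\ref{thm:rank} then has to be proved again.

Define the compact operator $\mathcal M$ on $V$ by $(\mathcal Mv,\phi)_a=\int_D(\mathbb V\cdot\nabla v)\phi$.
The adjoint state now solves $(\lambda,\phi+\mathcal M\phi)_a=G'(u)\phi$ for all $\phi\in V$.
Eq.~\eqref{eq:H} holds with $T_bu$ and $T_cu$ replaced by their images under $(\mathrm{Id}+\mathcal M)^{-1}$.
This operator is the identity plus a compact operator, and $T_{b^k}u$ tends weakly to zero.
So Steps~1 and~2 are unchanged, and finite rank again implies Eq.~\eqref{eq:disjoint}.

By interior regularity, $\lambda\in H^2_{loc}(D)$ and $-\nabla\cdot(a\nabla\lambda)-\mathbb V\cdot\nabla\lambda=\kappa_su$ almost everywhere.
The gradient of a Sobolev function vanishes almost everywhere on its zero set.
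Hence the left-hand side vanishes almost everywhere on $\{\nabla\lambda=0\}$, and so do $u$ and $\nabla u$.
On the complement of this set, $\nabla u=0$ by Eq.~\eqref{eq:disjoint}.
Thus $u=0$, a contradiction.
\end{proof}

\subsection{Role of the hypotheses}

In the following examples, the $y_j$ are uniformly distributed.

\paragraph{Critical points occur.}
Let $a=1+\sum_jy_j\psi_j$, and let $\phi_1,\phi_2\in C_c^\infty(D)$ be non-zero with disjoint supports.
Take $f=-\Delta\phi_1$ and $G(v)=\int_D\nabla\phi_2\cdot\nabla v$.
At $y=0$ we have $u=\phi_1$ and $\lambda=\phi_2$, so $\partial_jQ=0$ for every $j$.
No parameter satisfies the monotonicity condition of \cite{GKS}, yet the density is $C^\infty$ on $\R$.
Eq.~\eqref{eq:disjoint} holds at this point, so Steps~3 to~5 are needed.

\paragraph{Completeness cannot be dropped.}
If all modes in the preceding example vanish on the support of $\phi_1$, then $u=\phi_1$ for every $y$.
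The QoI is then constant, even with infinitely many linearly independent modes.
For a finite expansion, take $a=3+y_1+y_2$ and $G(v)=\langle f,v\rangle$.
Then $Q$ is a multiple of $1/(3+y_1+y_2)$.
Its density has a kink at the median, and $c_\tau$ is not $C^3$ at $\tau=\frac12$.

\paragraph{Theorem~\ref{thm:density} is false for $n=1$.}
Let $D=(0,1)$, $\Gamma_d=\{0\}$ and $\langle f,v\rangle=G(v)=v(1)$.
Let $\Lambda(s)=1/s$, $\xi_0=2$ and $\psi_j(x)=j^{-3}\cos((j-1)\pi x)$.
Then $Q=\int_0^1a^{-1}=2+y_1$, whose density is discontinuous.

\paragraph{Both exceptions in Eq.~\eqref{eq:regular} are needed.}
Let $\ell\in V^*$ and $f$ be non-zero, and let $s_0$ be the median of $\ell(u)$.
By Theorem~\ref{thm:cvar}(i), the density of $\ell(u)$ is positive at $s_0$.
So the density of $(\ell(u)-s_0)^2$ is unbounded at the critical value $0$.
Next, take $G=\ell$ and $f(z)=zf_0$ with $z\in\R$, $f_0\ne0$ and $\xi_0$ independent of $z$.
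Then $c_\tau(\pm z)=z\,c_\tau(\pm1)$ for $z\ge0$, and $c_\tau(1)+c_\tau(-1)>0$ because $Q(1,\cdot)$ is not constant.
Hence $c_\tau$ is not differentiable at $z=0$.

\section{Conclusions}

For the diffusion equation with a complete system of random modes and bounded amplitudes, regularity of the output law follows from the equation itself.
The density, the distribution function, the parametric expectations of \cite{GN}, the VaR and the CVaR are all infinitely differentiable, outside two explicit and unavoidable exceptions.
The cause is the infinite rank of the parametric Hessian.
As a consequence, Newton's method can be applied to the unsmoothed objective, and its derivatives can be estimated with a cost exponent arbitrarily close to that of an expectation.

The results have limits.
The upper bounds on the derivatives of the density come from a compactness argument, so their constants are not explicit and may be large when the modes decay quickly.
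For the same reason, untruncated Gaussian parameters are not covered.
A quantitative version of Theorem~\ref{thm:rank} would be the natural route to both improvements.
The convergence result for Newton's method is local and asymptotic, and we have not tested the algorithm numerically.

\appendix

\section{Proof of Proposition~\ref{prop:criterion}}\label{app:criterion}

We show that localised characteristic functions decay faster than any power.
The first lemma is a crude stationary phase bound that allows a rapidly varying amplitude.
Amplitudes and weights take values in a Banach space, complexified where necessary.

\begin{lemma}\label{lem:phase}
Let $B\subset\R^k$ be an open cube of side at most $2$, and let $\Gamma\ge1$ and $\delta\in(0,1]$.
Let $S\in C^\infty(B)$ be real-valued, with $|\partial^\beta S|\le\Gamma$ for $2\le|\beta|\le k+1$, and
\[
|\nabla S(x)-\nabla S(x')|\ge|x-x'|/\Gamma\qquad\text{for all }x,x'\in B.
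\]
Let $g$ be smooth and compactly supported in $B$, with $\|\partial^\beta g\|\le\Gamma\delta^{-|\beta|}$ for $|\beta|\le k$.
Then
\[
\Big\|\int_Be^{\mathrm i\delta^{-4}S}g\,dx\Big\|\le C(k,\Gamma)\,\delta^k.
\]
\end{lemma}
\begin{proof}
Let $\eta\in C_c^\infty(\R^k)$ equal $1$ on the unit ball and vanish outside the ball of radius $2$.
The set $\{|\nabla S|\le2\delta\}$ has diameter at most $4\Gamma\delta$.
So the amplitude $g\,\eta(\nabla S/\delta)$ contributes $O(\delta^k)$.

The remaining amplitude $g_0=g\,(1-\eta(\nabla S/\delta))$ is supported in $\{|\nabla S|\ge\delta\}$ and satisfies $\|\partial^\beta g_0\|\le C\delta^{-|\beta|}$.
On this set, $\mathbf N=\nabla S/|\nabla S|^2$ satisfies $|\partial^\beta\mathbf N|\le C\delta^{-1-|\beta|}$ for $|\beta|\le k$.
Define $g_{j+1}=\mathrm i\delta^4\operatorname{div}(g_j\mathbf N)$.
Integration by parts shows that $\int_Be^{\mathrm i\delta^{-4}S}g_j$ does not depend on $j$.
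By induction, $\|\partial^\beta g_j\|\le C\delta^{2j-|\beta|}$ for $|\beta|\le k-j$.
Taking $j=k$ completes the proof.
\end{proof}

The densities $\rho_j$ may jump, so Lemma~\ref{lem:phase} does not apply to them directly.
We therefore use many disjoint blocks of variables, and mollify the density of each block.
Either one block has a smooth amplitude, or all blocks contribute a small mollification error.

\begin{lemma}\label{lem:decay}
Assume the hypotheses of Proposition~\ref{prop:criterion}.
Let $\Theta\subset\R^m$ be compact with $\Theta\times\{z_0\}\subset\Reg$, and let $W$ be a weight that vanishes wherever $Q\notin\Theta$.
For every $M\in\N$, there are a neighbourhood of $z_0$ and a constant $C$ such that
\[
\big\|\E[We^{\mathrm it\cdot Q}]\big\|\le C|t|^{-M/4}
\]
for all $z$ in that neighbourhood and all $t\in\R^m$ with $|t|\ge1$.
\end{lemma}
\begin{proof}
Write $t=\delta^{-4}\sigma$ with $|\sigma|=1$.
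The unit sphere is compact, so it suffices to prove the bound $C\delta^M$ for $(z,\sigma)$ near $(z_0,\sigma_0)$, where $\sigma_0$ is a fixed unit vector.

\emph{Localisation.}
For $y^0\in U$, $s\in\N$ and $\varrho\in(0,1]$, define the box
\[
\mathcal B=\{y\in\R^{\N}:|y_j-y_j^0|<\varrho\text{ for }j\le s,\ |y_j|\le1\text{ for }j>s\}.
\]
On this box,
\begin{equation}\label{eq:box}
\|\xi(y)-\xi(y^0)\|_X\le\varrho\sum_j\|\psi_j\|_X+2\sum_{j>s}\|\psi_j\|_X,
\end{equation}
which is as small as we wish for large $s$ and small $\varrho$.
We call $\chi$ a cut-off for $\mathcal B$ if it is a smooth function of finitely many coordinates, is bounded together with each of its derivatives, and vanishes when $\max_{j\le s}|y_j-y_j^0|>\varrho/2$.

We claim that every $y^0\in U$ has a box such that, for each cut-off $\chi$ for that box,
\begin{equation}\label{eq:local}
\big\|\E[\chi We^{\mathrm it\cdot Q}]\big\|\le C_\chi\,\delta^M\qquad\text{for }(z,\sigma)\text{ near }(z_0,\sigma_0).
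\end{equation}
This claim implies the lemma.
Indeed, finitely many of the open sets $\{\max_{j\le s}|y_j-y_j^0|<\varrho/4\}$ cover $U$.
For the $i$th of them, choose a cut-off $\tilde\chi_i$ that equals $1$ on it.
The functions $\chi_i=\tilde\chi_i\prod_{i'<i}(1-\tilde\chi_{i'})$ are again cut-offs, and they add up to $1$ on $U$.

If $Q(z_0,y^0)\notin\Theta$, then $W$ vanishes on a small box for $z$ near $z_0$, and Eq.~\eqref{eq:local} is trivial.
So let $Q(z_0,y^0)\in\Theta$.
Then the symmetric matrix $A=(\partial_i\partial_j\,\sigma_0\cdot Q(z_0,y^0))$ has infinite rank.

\emph{Choice of the blocks.}
Infinite rank survives the deletion of finitely many rows and columns.
Also, a finite symmetric matrix of rank $k$ has an invertible principal submatrix of size $k$.
We can therefore choose, one after another, disjoint finite sets $I_1,\dots,I_M\subset\N$, each with at least $M$ elements, whose principal submatrices $A_1,\dots,A_M$ are invertible.
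Let $k=\max_l|I_l|$.

By continuity and Eq.~\eqref{eq:box}, there are a box with $I_1\cup\dots\cup I_M\subset\{1,\dots,s\}$ and a neighbourhood of $(z_0,\sigma_0)$ on which the following hold.
\begin{enumerate}[label=(\alph*)]
\item The point $(z,\xi(y))$ lies in $\mathcal O$, and the $\xi$-derivatives of $Q$ and $W$ of order at most $k+1$ are bounded.
\item For each $l$, the Hessian of $\sigma\cdot Q$ in the variables $(y_j)_{j\in I_l}$ differs from $A_l$ by at most $1/(2\|A_l^{-1}\|)$ in operator norm.
\end{enumerate}
Integrating (b) along segments, we see that $\sigma\cdot Q$, as a function of any one block, satisfies the hypotheses on $S$ in Lemma~\ref{lem:phase}.
The constant $\Gamma$ is uniform in $z$, $\sigma$ and the remaining coordinates.

\emph{Splitting of the density.}
Let $R_l=\bigotimes_{j\in I_l}\rho_j$, a bounded function of bounded variation on $\R^{I_l}$.
Let $\tilde R_l$ be its convolution with a standard mollifier of width $\delta$, and set $E_l=R_l-\tilde R_l$.
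Then
\[
\|E_l\|_{L^1}\le\min\{2,C\delta\},\qquad\|\partial^\beta\tilde R_l\|_{L^\infty}\le C_\beta\,\delta^{-|\beta|},
\]
and
\[
R_1\cdots R_M=\sum_{l=1}^ME_1\cdots E_{l-1}\,\tilde R_l\,R_{l+1}\cdots R_M+E_1\cdots E_M.
\]
We insert this identity into the expectation in Eq.~\eqref{eq:local}, extending the integrand by zero outside the box.
The last term contributes $O(\delta^M)$.
In the $l$th term of the sum, we integrate first over the block $I_l$, with amplitude $g=\chi W\tilde R_l$.
Lemma~\ref{lem:phase} bounds this integral by $C\delta^{|I_l|}\le C\delta^M$, uniformly in the other variables.
These are then integrated against a signed measure of total variation at most $2^M$.
This proves Eq.~\eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:criterion}]
Fix a weight $W$ and a point $(\theta_0,z_0)\in\Reg$.
Choose $\zeta\in C_c^\infty(\R^m)$ equal to $1$ near $\theta_0$, and an open neighbourhood $Z_0$ of $z_0$, such that $\Theta=\operatorname{supp}\zeta$ satisfies $\Theta\times Z_0\subset\Reg$.
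The vector measure $B\mapsto\E[\zeta(Q)W\one_{Q\in B}]$ has the Fourier transform
\[
\mathcal I(t,z)=\E\big[\zeta(Q)We^{\mathrm it\cdot Q}\big].
\]
Since $U$ is compact, we may differentiate under the expectation.
This gives
\[
D_z^k\mathcal I(t,z)=\sum_{|\beta|\le k}t^\beta\,\E\big[W_{k,\beta}\,e^{\mathrm it\cdot Q}\big],
\]
with weights $W_{k,\beta}$ that do not depend on $t$ and vanish wherever $Q\notin\Theta$.

Fix $N\in\N$ and $z_1\in Z_0$.
By Lemma~\ref{lem:decay}, there is a neighbourhood of $z_1$ on which
\[
\|D_z^k\mathcal I(t,z)\|\le C(1+|t|)^{-N-m-1}\qquad\text{for all }k\le N\text{ and }t\in\R^m.
\]
By Fourier inversion, the measure has the density $(2\pi)^{-m}\int e^{-\mathrm it\cdot\theta}\,\mathcal I(t,z)\,dt$.
By dominated convergence, this density is $C^N$ in $(\theta,z)$ for $z$ near $z_1$.
As $N$ and $z_1$ are arbitrary, it is $C^\infty$ on $\R^m\times Z_0$.

Near $\theta_0$ we have $\zeta=1$, so this defines $p_W$ near $(\theta_0,z_0)$.
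These local definitions agree on overlaps, since they are continuous densities of the same measure.
A partition of unity in $\theta$ then gives Eq.~\eqref{eq:density}.
\end{proof}

\end{document}
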